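# Optimal Schema-Guided Pruning for Regular Tree Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction algorithms for XML queries prune each example down to a critical region, a part of the document that suffices to justify the selection of a node. We determine how small critical regions can be when all pruning strategies are allowed. We measure a region by its number of paths, which is also the number of nodes that a user must mark to specify it. For every regular query and schema, the optimum on documents of size $n$ grows in one of five ways: it is constant, polylogarithmic, intermediate (between $2^{(\log n)^{\varepsilon}}$ and $2^{(\log n)^{1-\varepsilon}}$), of the form $n^{\alpha+o(1)}$ with $0<\alpha<1$, or linear. The class of a query is decidable, and $\alpha$ can be computed to any precision. All five classes occur, and none of the four gaps between them can be widened. Strategies defined by tree automata achieve only constant or linear growth.

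**Keywords:** XML information extraction, pruning strategies, tree automata, certificate complexity, gap theorems

## 1. Introduction

A basic step in learning XML queries from annotated examples is to discard the parts of an example that have no bearing on its annotation. Niehren et al. (2013) formalized this step. A pruning strategy replaces subtrees of a document by their states in the schema. A query is stable for the strategy if what remains, the critical region, always justifies the selection of a node.

They proved that the regular stable queries of a fixed regular pruning function are learnable. In their experiments, learning worked best with the most aggressive strategy for which the target was stable. They left open how to find suitable strategies for more general queries, and suggested that the user might mark the nodes that are relevant to a selection.

Both issues lead to one question: *how much of a document can be pruned at all?* When a user marks a node, the path to that node is kept. So we ask how many marks are needed, in the worst case, to justify a selection in a document with $n$ nodes. We call this number the annotation complexity of the query. It is the number of paths kept by the best strategy for which the query is stable.

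Two answers are easy to find. The XPath query `/a[.//b]` defeats the strategies that keep only a neighborhood of the selected node. Yet a single mark, on a `b`-descendant, is enough. The query `/a[not(.//b)]` needs a mark on every leaf, unless the schema helps.

For a third behavior, consider archives whose leaves are bits. A `sum` node has two `mirror` children, and its checksum is the sum of theirs modulo 2. A `mirror` node has two children, each a bit or a `sum`. They are supposed to have the same checksum, which the `mirror` node inherits. The schema describes only this shape. Our query selects the root if the children of some `mirror` node disagree, or if the checksum of the archive is 0.

```
document:  sum(mirror(1, sum(mirror(0,0), mirror(1,1))), mirror(1, 1))
pruned:    sum(mirror(1, q),                             mirror(1, q))
```

Figure 1: An archive and a critical region with two marks. The schema state `q` stands for a bit or a `sum`. Every completion has checksum 0 or contains a disagreement.

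As Figure 1 shows, it suffices to follow both children of a `sum` and the cheaper child of a `mirror`. The annotation complexity is $\Theta(\sqrt n)$. We will see that rates such as $\sqrt{\log n}$ and $2^{\Theta(\sqrt{\log n})}$ occur too. In contrast, no regular query has complexity $\log\log n$, $(\log n)^{\log\log n}$, $n^{1/\log\log n}$ or $n/\log n$.

**Contributions.** We classify the annotation complexity of all regular queries under all regular schemas.

1. We prove that there are five growth classes, separated by four gaps.
2. We show that every query has a growth exponent $\alpha$, and give effective upper and lower bounds around $n^\alpha$. This is the main technical result.
3. We show that the class of a query is decidable.
4. We construct queries that approach the boundaries of the classes, so the gaps are optimal.
5. We show that only constant and linear growth remain if the strategy is regular, if rejections must be justified as well, or if the schema bounds the depth of documents.

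These results concern the limits of pruning and of relevance annotation. We do not propose a new learning algorithm.

**Outline.** Section 2 defines annotation complexity for ranked trees, and Section 3 states the results. Section 4 describes optimal markings by vectors of costs. Section 5 establishes the exponent. Sections 6 and 7 treat linear and slow growth. Section 8 constructs the examples, and Section 9 passes to unranked trees. Section 10 concludes. The appendix proves two propositions on which the classification does not depend.

**Related Work.** Critical regions and stability are due to Niehren et al. (2013), who study given strategies. In the terminology of query complexity, a critical region is a one-sided certificate. For regular word languages, Aaronson et al. (2019) prove a trichotomy for quantum query complexity and show that the classical measures are constant or linear. Amarilli et al. (2026) study decision trees for word languages under a regular promise. To our knowledge, no classification of certificate size was known for tree languages. Gap theorems on trees are known for other resources, such as distributed rounds (Chang and Pettie, 2019) and numbers of query answers (Gallot et al., 2025).

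The least number of marks is computed by a min-plus tree automaton. Asymptotic growth for min-plus and max-plus automata on words was studied by I. Simon (1990b) and Colcombet et al. (2014). Boundedness on trees is decidable by the work of Colcombet and Löding (2010), which we use. It settles whether a query belongs to our first class.

We also borrow several techniques. Balanced decompositions go back to Brent (1974). The bounds in Section 5 are in the spirit of those of Berger and Wang (1992) and Bochi (2003) for the joint spectral radius. Section 6 uses factorization forests (I. Simon, 1990a) with an inequality like those of Pin and Weil (1997). The examples rest on the secret sharing scheme of Benaloh and Leichter (1988).

## 2. Schemas, Queries, and Critical Regions

In this section, we recall schema-guided pruning and define the quantity to be classified. We refer to Comon et al. (2007) for tree automata and monadic second-order logic (MSO). Logarithms are binary.

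Trees are over a finite ranked signature whose ranks are at most $r$, where $r\ge2$. The number of nodes of $t$ is $|t|$. A *context* is a tree with one leaf replaced by a hole $\square$, which does not count as a node. Its *spine* is the path from the root to the parent of the hole. We write $Cu$ for the result of filling the hole of $C$ with $u$.

A *schema* is a deterministic bottom-up tree automaton $D$. After adding a sink state, every tree has a *schema state*. A *query* $Q$ with schema $D$ maps each $t\in\mathcal L(D)$ to a set $Q(t)$ of its nodes. It is *regular* if the trees $t$ with a flag on one node $\nu\in Q(t)$ form a regular language.

**Definition 1** *Let $X$ be a set of nodes of $t$, called marks. The region of $X$ consists of the marks and their ancestors. An $X$-variant of $t$ is obtained by replacing each maximal subtree outside the region by a tree with the same schema state.*

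The variants are the $D$-completions of the pruned tree in the sense of Niehren et al. (2013). Since $D$ is deterministic,

$$\text{if } X\subseteq Y, \text{ then every } Y\text{-variant is an } X\text{-variant.}\tag{1}$$

The *width* of a region is the number of its nodes that have no child in it. This is the least number of marks that produce the region. A region is *critical* for $\nu\in Q(t)$ if it contains $\nu$ and $Q$ selects $\nu$ in all variants. A *pruning strategy* $\sigma$ assigns to each valid tree $t$ and node $\nu$ a region containing $\nu$. The query $Q$ is *$\sigma$-stable* if this region is critical whenever $\nu\in Q(t)$.

**Definition 2** *For $\nu\in Q(t)$, let $w(t,\nu)$ be the least width of a critical region. The annotation complexity of $Q$ is*

$$a_Q(n)=\max\bigl(\{1\}\cup\{w(t,\nu)\mid |t|\le n,\ \nu\in Q(t)\}\bigr).$$

Thus $a_Q$ is the best worst-case width on selected nodes among all strategies for which $Q$ is stable.

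## 3. The Five Growth Classes

We now state our results, and then reduce them to statements about tree languages.

**Theorem 3** *For every regular query $Q$, exactly one of the following holds, for some $\varepsilon>0$ and all large $n$:*

1. *(constant) $a_Q(n)=\Theta(1)$;*
2. *(polylogarithmic) $(\log n)^{\varepsilon}\le a_Q(n)\le(\log n)^{1/\varepsilon}$;*
3. *(intermediate) $2^{(\log n)^{\varepsilon}}\le a_Q(n)\le 2^{(\log n)^{1-\varepsilon}}$;*
4. *(polynomial) $\varepsilon\, n^{\alpha}\le a_Q(n)\le n^{\alpha}\,2^{(\log n)^{1-\varepsilon}}$ for some $0<\alpha<1$;*
5. *(linear) $a_Q(n)=\Theta(n)$.*

*Given automata for the query and its schema, one can decide which case holds, and compute $\alpha$ to any prescribed precision.*

The next theorem shows that none of the gaps can be widened.

**Theorem 4** *Let $k\ge2$ be an integer and let $\alpha\in(0,1]$ be rational. Each of the following is the annotation complexity of a regular query whose schema has a single state:*

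$$\Theta\bigl((\log n)^{1/k}\bigr),\quad \Theta\bigl((\log n)^{k}\bigr),\quad 2^{\Theta((\log n)^{1/k})},\quad 2^{\Theta((\log n)^{1-1/k})},\quad \Theta(n^\alpha).$$

A strategy is *regular* if the trees annotated with $\nu$ and with the region for $\nu$ form a regular language. Such strategies miss the three middle classes.

**Proposition 5** *On the nodes selected by a regular query $Q$, the worst-case width of a regular strategy is bounded or $\Theta(n)$. Moreover, $Q$ is stable for a regular strategy of bounded width if and only if $a_Q$ is bounded.*

The middle classes also depend on the fact that only selections must be justified. Let $\overline Q$ select the nodes that $Q$ rejects.

**Proposition 6** *Let $Q$ be regular. If $a_Q$ and $a_{\overline Q}$ are both $o(n)$, then both are bounded.*

Both propositions are proved in Appendix A.

Let $L\subseteq\mathcal L(D)$ be a regular language. A *certificate* of $t\in L$ is a set $X$ of marks such that all $X$-variants belong to $L$. Let $c(n)$ be the maximum, over $t\in L$ with $|t|\le n$, of the least size of a certificate. We put $c(n)=0$ if there is no such tree.

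Given $Q$, let $L$ be its language of flagged trees. Extend the schema so that it counts flags as zero, one, or more, and requires exactly one. If the region of $X$ contains the flag, then $X$ is a certificate exactly when the region is critical. By (1), we may add a mark on the flag to any certificate. Hence

$$c(n)\le a_Q(n)\le c(n)+1 .$$

In Sections 4 to 7, we therefore fix $D$ and $L$ and study $c$.

## 4. Cost Vectors

In this section, we express optimal markings by a min-plus recurrence. We then show that every finite quantity in this recurrence is bounded in terms of $c$.

### 4.1 Objects and Patterns

An *object* is a tree or a context with at least one node. Objects are generated by finitely many *operations*:

- the constants of the signature;
- for each symbol $f$ of positive rank and each argument position, the operation that builds $f(t_1,\ldots,\square,\ldots,t_k)$ from trees in the other positions;
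- substitution $(C,o)\mapsto Co$, where $o$ is a tree or a context.

Operations of the first two kinds create one node. A *pattern* is a term over these operations in which no variable occurs twice. Its size counts both operations and variables. Put $K=12(r+1)$.

**Lemma 7** *For every object $o$ and real $m$ with $1\le m\le|o|$, we can write $o=\pi(o_1,\ldots,o_l)$, where the pattern $\pi$ has size at most $Km$ and all $|o_j|\le|o|/m$. Consequently, $o$ is the value of a ground term of height $O(1+\log|o|)$.*

**Proof** Let $b=|o|/m$. While more than $b$ nodes remain, choose a deepest node whose remaining subtree has more than $b$ nodes. Put it into a set $Z$ and cut off that subtree. This takes at most $m$ rounds, and all components of $o-Z$ have at most $b$ nodes.

Add to $Z$ the root and, if there is a hole, its parent. Then close $Z$ under lowest common ancestors. Now $|Z|\le 2(m+2)\le 6m$, and there are at most $r|Z|$ components. At most one node of $Z$ hangs directly below each component, so the components are objects.

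We rebuild $o$ bottom-up, using at most two symbols per node of $Z$, and one variable and at most one substitution per component. This gives the pattern. For the last claim, apply the first recursively with $m=2$. ■

### 4.2 Marked Objects

An *environment* for a tree is a possibly empty context. An environment for a context is a possibly empty context to be put above it, together with a tree to be put below. We write $E[o]$ for the resulting tree. For objects of the same kind, let $o\sqsubseteq o'$ if $E[o]\in L$ implies $E[o']\in L$ for all $E$.

Let $L^\bullet$ be the language of marked trees $(t,X)$ such that $X$ is a certificate of $t$. This language is regular. Indeed, fix a complete deterministic automaton $\mathcal A$ for $L$. A bottom-up automaton can record the schema state of a subtree, whether it contains a mark, and the set of $\mathcal A$-states of its variants.

We define a preorder $\preceq$ on marked objects like $\sqsubseteq$, but with $L^\bullet$ and marked environments. Both preorders are compatible with the operations. The set $S$ of equivalence classes of $\preceq$ is finite. It can be computed, together with its order and operations, from the automaton for $L^\bullet$. By (1), $X\subseteq Y$ implies $(o,X)\preceq(o,Y)$.

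The *cost vector* of $o$ has an entry for each class $s$ of the same kind as $o$:

$$\mathrm{cost}_s(o)=\min\{|X| \mid s\preceq(o,X)\},\qquad \min\emptyset=\infty.$$

For an operation $\mathrm{op}$, let $\mathrm{op}^1$ mark the node that it creates, and let $\mathrm{op}^0$ leave that node unmarked. For substitution, the two coincide. Then

$$\mathrm{cost}_s(\mathrm{op}(o_1,\ldots,o_l))=\min\Bigl\{e+\sum_j\mathrm{cost}_{s_j}(o_j)\ \Big|\ e\in\{0,1\},\ s\preceq \mathrm{op}^e(s_1,\ldots,s_l)\Bigr\}.\tag{2}$$

Here "$\le$" follows from compatibility. For "$\ge$", take for $s_j$ the classes of the parts of an optimal marking. For a fixed query, (2) yields an optimal critical region with a linear number of arithmetic operations.

### 4.3 Saturation

We say that $X$ *saturates* $o$ if $(o,\mathrm{all})\preceq(o,X)$, where $\mathrm{all}$ marks every node. Let $\mathrm{sat}(o)$ be the least size of such a set. Every marking of $o$ lies below $(o,\mathrm{all})$, so $\mathrm{sat}(o)$ is the largest finite entry of the cost vector. Put

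$$M(n)=\max\bigl(\{1\}\cup\{\mathrm{sat}(o)\mid |o|\le n\}\bigr).$$

The function $M$ is nondecreasing, and $1\le M(n)\le n$.

In an arbitrary min-plus automaton, an auxiliary state may grow much faster than the output. The next lemma shows that this does not happen here.

**Lemma 8** *There is a constant $K_1$ such that $c(n)\le M(n)\le K_1\,c(n+K_1)+1$.*

**Proof** A set that saturates $t\in L$ is a certificate of $t$. This gives the first inequality.

Call two unmarked environments equivalent if they complete the same objects to members of $L$. There are finitely many classes. Choose $K_1$ to bound their number and the size of a representative of each.

Let $|o|\le n$. For each representative $E$ with $E[o]\in L$, take a smallest certificate $Y_E$ of $E[o]$. Let $X$ contain all marks of these certificates that lie in $o$. Add the root if $o$ is a tree, and the parent of the hole if $o$ is a context. Then $|X|\le K_1c(n+K_1)+1$.

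Let $o'$ be an $X$-variant of $o$, where a hole stays in place. For each $E$ as above, $E[o']$ is a variant of $E[o]$ for the marking that consists of $X$ and all nodes of $E$. This marking contains $Y_E$, so $E[o']\in L$ by (1). Therefore $o\sqsubseteq o'$.

Now let $F$ be a marked environment with $F[(o,\mathrm{all})]\in L^\bullet$. The region outside $o$ is the same in $F[(o,X)]$ as in $F[(o,\mathrm{all})]$. Hence every variant of $F[(o,X)]$ has the form $F'[o']$, where $o'$ is an $X$-variant of $o$ and $F'[o]$ is a variant of $F[(o,\mathrm{all})]$. We have $F'[o]\in L$, and so $F'[o']\in L$. Thus $X$ saturates $o$. ■

## 5. The Growth Exponent

We first show that $M$ is submultiplicative, which yields an exponent and a lower bound. For the upper bound, we show that a single object that is too expensive can be turned into a self-similar family with a larger exponent.

### 5.1 Submultiplicativity

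**Lemma 9** *There is a computable constant $A\ge1$ such that $M(mn)\le A\,M(m)\,M(n)$ for all positive integers $m,n$.*

**Proof** The *profile* of $o$ is the pair of classes of $(o,\emptyset)$ and $(o,\mathrm{all})$. There are finitely many profiles, and they are compatible with the operations. So we can compute $K_2\ge1$ such that every profile is attained by an object of size at most $K_2$. Let $B=KK_2$. We claim that

$$M(mn)\le M(Bm)\,M(n).\tag{3}$$

Let $|o|\le mn$. We may assume $|o|\ge m$. By Lemma 7, $o=\pi(o_1,\ldots,o_l)$ with $|o_j|\le n$. Replace each $o_j$ by an object $o_j'$ of size at most $K_2$ with the same profile. The result $o'$ has size at most $Bm$. Let $X'$ be a smallest set saturating $o'$.

Define a marking $X$ of $o$ as follows. On the nodes created by $\pi$, copy $X'$. If $X'$ meets $o_j'$, saturate $o_j$ optimally. Otherwise leave $o_j$ unmarked. In both cases, the marked $o_j$ lies above the marked $o'_j$ in the order $\preceq$. Hence

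$$(o,\mathrm{all})\preceq(o',\mathrm{all})\preceq(o',X')\preceq(o,X).$$

Since $|X|\le|X'|\,M(n)$, this proves (3). A second use of (3) gives $M(Bm)\le M(B^2)M(m)\le B^2M(m)$. Take $A=B^2$. ■

**Corollary 10** *The limit $\alpha=\lim\log M(n)/\log n$ exists and lies in $[0,1]$. Moreover, $M(n)\ge n^\alpha/A$ for all $n$, and $1+c(n)=\Theta(M(n))$.*

**Proof** Fix $m\ge2$. If $n\le m^j$, then $AM(n)\le(AM(m))^j$. So the upper limit of $\log M(n)/\log n$ is at most $\log(AM(m))/\log m$. Letting $m$ grow shows that the limit exists. The same inequality then gives $M(m)\ge m^\alpha/A$.

For $n\ge 2K_1$, Lemmas 8 and 9 give $M(n)\le 2A\,M(n-K_1)\le 2A(K_1c(n)+1)$. ■

### 5.2 Expanding Families

A *cost type* $\lambda$ is a vector with entries in $\{0,1,\infty\}$, indexed like the cost vectors of trees or of contexts. It is *heavy* if it has an entry 1. Let $k$ be the number of cost types.

A vector $v$ *has type $\lambda$ at level $\theta>0$* if $v$ and $\lambda$ have the same infinite entries and $v_s\ge\theta$ whenever $\lambda_s=1$. We say the same of an object with cost vector $v$.

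For a pattern $\pi$, define the vector $[\pi](\lambda_1,\ldots,\lambda_l)$ by giving the variables the values $\lambda_j$ and evaluating by (2), with the summand $e$ omitted. In other words, marks on the nodes created by $\pi$ are free. Induction on $\pi$ gives two facts.

(P1) If each $o_j$ has type $\lambda_j$ at level $\theta$, then the cost vector of $\pi(o_1,\ldots,o_l)$ is at least $\theta\cdot[\pi](\lambda_1,\ldots,\lambda_l)$, with the same infinite entries.

(P2) If $[\pi](\lambda_1,\ldots,\lambda_l)_s=h<\infty$, then there are classes $s_j$ with $\sum_j(\lambda_j)_{s_j}=h$ such that, for all objects $o_j$,

$$\mathrm{cost}_s(\pi(o_1,\ldots,o_l))\le p+\sum_j\mathrm{cost}_{s_j}(o_j),$$

where $p$ is the number of operations in $\pi$.

**Definition 11** *Let $g\ge2$ and $z\geq 2$. A set $\mathcal F$ of cost types is $(g,z)$-expanding if:*

1. *it contains a heavy type;*
2. *each of its members is the type of some object at level 1;*
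3. *for each heavy $\lambda\in\mathcal F$, there are a pattern $\pi$ of size at most $z$ and $\lambda_1,\ldots,\lambda_l\in\mathcal F$ such that $[\pi](\lambda_1,\ldots,\lambda_l)$ has type $\lambda$ at level $g$.*

**Lemma 12** *If there is a $(g,z)$-expanding set, then $\alpha\ge\log g/\log z$.*

**Proof** Choose an object for each member as in condition 2, and let $b$ bound their sizes. We show that each $\lambda\in\mathcal F$ is the type, at level $g^i$, of an object of size at most $bz^i$. If $\lambda$ is not heavy, one object serves for all levels. If it is heavy, substitute the objects for level $g^{i-1}$ into its pattern and apply (P1). By condition 1, $M(\lceil bz^i\rceil)\ge g^i$ for all $i$. ■

For $0<\delta\le1$, put $\Gamma(\delta)=(4K)^{(3/\delta)^k}$.

**Lemma 13** *Let $0\le\beta\le1$ and $0<\delta\le1$. If some object $o^*$ satisfies $\mathrm{sat}(o^*)\ge\Gamma(\delta)\,|o^*|^{\beta+\delta}$, then there is a $(g,z)$-expanding set with $g\ge2z^\beta$.*

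**Proof** Let $\rho=\beta+\delta$. Throughout the proof, we consider only objects of size at most $|o^*|$. Let $H$ be the maximum of $\mathrm{sat}(o)/|o|^\rho$ over these objects, so that $H\ge\Gamma(\delta)$. Define

$$\eta_0=1,\qquad m_i=(4K\eta_i)^{1/\delta},\qquad \eta_{i+1}=2Km_i\eta_i .$$

Then $4K\eta_{i+1}=2K(4K\eta_i)^{1+1/\delta}\le(4K\eta_i)^{3/\delta}$, and therefore $\eta_k\le\Gamma(\delta)\le H$.

For $0\le i\le k$, let $\mathcal F_i$ be the set of those $\lambda$ for which some object $o$ has type $\lambda$ at level $H|o|^\rho/\eta_i$. All these levels are at least 1. An object attaining $H$ shows that $\mathcal F_0$ contains a heavy type. We have $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_k$, and there are only $k$ types. Hence $\mathcal F_i=\mathcal F_{i+1}$ for some $i<k$.

Write $\mathcal F=\mathcal F_i$, $\eta=\eta_i$ and $m=m_i$. We show that $\mathcal F$ is expanding with

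$$z=Km,\qquad g=\frac{m^\rho}{2\eta}=2Km^\beta\ge2z^\beta .$$

Conditions 1 and 2 have just been checked. For condition 3, let $\lambda\in\mathcal F$ be heavy, and let $o$ have type $\lambda$ at level $\theta=H|o|^\rho/\eta$. Put

$$\theta'=\frac{\theta}{2Km}=\frac{H|o|^\rho}{\eta_{i+1}}\ge1 .$$

Finite costs of $o$ are at most $|o|$, so $|o|\ge\theta\ge m$. Lemma 7 gives $o=\pi(o_1,\ldots,o_l)$, with $\pi$ of size at most $z$ and $|o_j|\le|o|/m$.

Obtain $\lambda_j$ from the cost vector of $o_j$ by replacing entries below $\theta'$ by 0, and the other finite entries by 1. Since $\theta'\ge H|o_j|^\rho/\eta_{i+1}$, we have $\lambda_j\in\mathcal F_{i+1}=\mathcal F$. By (P1), the vector $v=[\pi](\lambda_1,\ldots,\lambda_l)$ has the same infinite entries as $\lambda$.

Suppose that $\lambda_s=1$, let $h=v_s$, and apply (P2). Exactly $h$ of the pieces have $(\lambda_j)_{s_j}=1$. By the definition of $H$, each of them contributes at most $H(|o|/m)^\rho=\theta\eta\,m^{-\rho}$. Every other piece, and every operation of $\pi$, contributes at most $\theta'$. Thus

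$$\theta\le\mathrm{cost}_s(o)\le h\,\theta\eta\,m^{-\rho}+z\theta'=h\,\theta\eta\,m^{-\rho}+\theta/2 .$$

It follows that $h\ge m^\rho/(2\eta)=g$, as required. ■

### 5.3 Effective Bounds

**Theorem 14** *With $A'=1+3^k\log(4K)$, all $n\ge2$ satisfy*

$$n^\alpha/A\ \le\ M(n)\ \le\ n^\alpha\,2^{A'(\log n)^{k/(k+1)}} .$$

*The exponent $\alpha$ can be computed to any precision, and it is decidable whether $\alpha=0$.*

**Proof** The lower bound is in Corollary 10. If the hypothesis of Lemma 13 held with $\beta=\alpha$, then Lemma 12 would give $\alpha\ge\log(2z^\alpha)/\log z>\alpha$. Hence $M(n)\le\Gamma(\delta)\,n^{\alpha+\delta}$ for every $\delta\in(0,1]$. The choice $\delta=(\log n)^{-1/(k+1)}$ gives the upper bound.

The function $M$ and the constants $A,A',k$ are computable. So $\log M(n)/\log n$ converges to $\alpha$ at a known rate.

Next, $\alpha>0$ holds if and only if some set is $(2,z)$-expanding for some $z$. One direction is Lemma 12. For the other, apply Lemma 13 with $\beta=0$ and $\delta=\alpha/2$. Its hypothesis holds because $M(n)\ge n^\alpha/A$.

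There are finitely many sets $\mathcal F$ to test. Truncate all finite entries at 2, keeping $\infty$ apart. This is compatible with (2), with or without the summand $e$. So the truncated cost vectors of objects can be found by a finite closure computation. The same holds for the truncated vectors $[\pi](\lambda_1,\ldots,\lambda_l)$ with $\lambda_j\in\mathcal F$. These two computations decide conditions 2 and 3 for $g=2$ and unrestricted $z$. ■

## 6. Linear Growth

By Corollary 10, $\alpha=1$ already implies $c(n)=\Theta(n)$. We now find a finite reason for linear growth, which makes this case decidable.

The maps that contexts induce on the states of $\mathcal A$ form a finite semigroup $G$. A *spine variant* of a context is a variant for a single mark on the parent of its hole.

**Definition 15** *A sensitive loop is a context $C$ whose image in $G$ is idempotent, together with a spine variant $C'$ of $C$ such that $C\not\sqsubseteq CC'C$.*

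The *side trees* at a node of a path are the subtrees at its children that are off the path. Put $J=2^{9|G|}$.

**Lemma 16** *Suppose that there is no sensitive loop. Then every root-to-leaf path of a tree $t$ contains a set $I$ of at most $J$ nodes with the following property. If $t'$ results from replacing side trees at nodes outside $I$ by trees with the same schema states, then $t\sqsubseteq t'$.*

**Proof** The path factors $t$ as $C_1\cdots C_l\,u$, where $u$ is a leaf and each $C_i$ has one node on its spine. The case $l=0$ is trivial. Otherwise, by the theorem of I. Simon (1990a), the word $C_1\cdots C_l$ has a factorization tree of height at most $9|G|$. Each inner vertex either has two children, or has children that all map to the same idempotent of $G$.

We construct $I$ for each factor $W$ by induction, so that $W\sqsubseteq W'$ for every permitted modification $W'$. For a letter, take its spine node. For an inner vertex, take the union of the sets of its first and last child. This gives at most $J$ nodes.

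With two children, the property follows from compatibility of $\sqsubseteq$. With more children, write $W=UCV$, where $U$ and $V$ are the first and last factors. All of $U,C,V,W$ have the same idempotent image. A modification is $U'C'V'$, where $U\sqsubseteq U'$, $V\sqsubseteq V'$, and $C'$ is a spine variant of $C$. Hence

$$W\sqsubseteq C\sqsubseteq CC'C\sqsubseteq UC'V\sqsubseteq U'C'V'.\qquad■$$

**Theorem 17** *If there is a sensitive loop, then $c(n)=\Theta(n)$. Otherwise $\alpha<1$. The existence of a sensitive loop is decidable.*

**Proof** Given a sensitive loop, choose $E$ with $E[C]\in L$ and $E[CC'C]\notin L$. Then $E[C^l]\in L$ for all $l\ge1$. Suppose that a set of marks misses one of the $l-2$ inner copies of $C$. Replacing that copy by $C'$ gives a variant outside $L$. So certificates need at least $l-2$ marks, and $c$ is linear.

Now suppose that there is no sensitive loop. Let $d(t)$ be the least size of a nonempty $X$ such that $t\sqsubseteq t'$ for all $X$-variants $t'$. For $t\in L$, such a set is a certificate. Choose a root-to-leaf path, and let $t_1,\ldots,t_p$ be the side trees at the nodes of $I$, so that $p\le rJ$. Marking the leaf and treating these side trees optimally gives

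$$d(t)\le1+\sum_{j}d(t_j).\tag{4}$$

Use the path that always enters a largest subtree. At a node of this path, consider the fraction of its subtree that lies outside all $t_j$. At the leaf, this fraction is 1. It does not decrease when we move up to a node outside $I$. When we move up to a node of $I$, it drops by a factor of at most $r$. Indeed, the count increases by one, while a subtree of size $b$ grows to size at most $r(b+1)$. Therefore $\sum_j|t_j|\le\gamma|t|$, where $\gamma=1-r^{-J}$.

Choose $0<\beta<1$ such that $\kappa=(rJ)^{1-\beta}\gamma^\beta<1$. By concavity, $\sum_j|t_j|^\beta\le\kappa|t|^\beta$. Induction with (4) gives $d(t)\le|t|^\beta/(1-\kappa)$. So $\alpha\le\beta<1$.

Finally, the pairs of images of a context and one of its spine variants form a subsemigroup of $G\times G$. It is generated by the pairs with a one-node spine, which can be read off the product of $\mathcal A$ and $D$. The relation $\sqsubseteq$ is computable on $G$, so Definition 15 can be checked. ■

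## 7. Slow Growth

The two remaining gaps come from measuring how much a marking branches. We measure this in a term that denotes the document, because by Lemma 7 such a term can have logarithmic height.

A marking of an object can be viewed as a marking of the node-creating operations in any ground term for it. We define the *Strahler number* of a marked term recursively. At its root, list the Strahler numbers of the arguments. Append 1 if the root is marked, and 0 otherwise. Take the maximum of the list, and add one if this maximum is positive and occurs at least twice.

Let $R=r+1$. A marked term of height $h$, counted in vertices, and Strahler number $d\ge1$ satisfies

$$2^{d-1}\le\text{number of marks}\le(Rh)^{d-1}.\tag{5}$$

The lower bound follows by induction. For the upper bound, there is exactly one mark if $d=1$. If $d\ge2$, the vertices with number $d$ form a path. Each of them contributes at most $R$ items, each a mark or an argument of smaller number, and induction applies.

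For a ground term $\tau$, let $\mathrm{str}_s(\tau)$ be the least Strahler number of a marking whose class lies above $s$, or $\infty$ if there is none. Let $\mathrm{str}(\tau)$ be the largest finite entry. It is the least Strahler number of a saturating marking.

We use the following result of Colcombet and Löding (2010). Consider an MSO formula with additional atoms $|Z|\le N$, which occur only positively. It is decidable whether some $N$ makes the formula true in all finite trees of a given regular language.

**Theorem 18** *Let $q=|S|$.*

1. *If $M$ is unbounded, then $M(n)=\Omega((\log n)^{1/q})$.*
2. *If $\mathrm{str}$ is bounded, then $M(n)=(\log n)^{O(1)}$.*
3. *If $\mathrm{str}$ is unbounded, then $M(n)\ge2^{\Omega((\log n)^{1/q})}$.*

*Boundedness of $M$ and of $\mathrm{str}$ is decidable.*

**Proof** Truncate the finite entries of cost vectors at an integer $F$. There are at most $N_F=2(F+2)^q$ truncated vectors. By (2), the truncated vector of a term is determined by those of its arguments. A smallest term with a given truncated vector therefore repeats no vector along a path, and has size at most $R^{N_F}$. If $M$ is unbounded, it follows that $M(R^{N_F})\ge F$ for every $F$. This proves statement 1.

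The rule that combines Strahler numbers is monotone. So the vectors $(\mathrm{str}_s)_s$ obey (2), with this rule in place of addition. The result of the rule is at least each of its arguments, so truncation is again compatible with it. If $\mathrm{str}$ is unbounded, the same argument gives a term $\tau$ of size at most $R^{N_F}$ with $\mathrm{str}(\tau)\ge F$. By (5), $M(R^{N_F})\ge2^{F-1}$. This proves statement 3.

Statement 2 follows from (5), applied to the terms of logarithmic height from Lemma 7.

The property that $X$ saturates the value of a term is checked by two evaluations in the finite set $S$, so it is MSO-definable. Boundedness of $M$ is thus expressed by "some saturating $X$ has $|X|\le N$".

For $\mathrm{str}$, we use the following formula. There are a saturating $X$ and a preferred argument at each inner vertex, such that every set $Z$ of non-preferred arguments on a single path to a mark has $|Z|\le N$.

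If $X$ has Strahler number at most $N$, then preferring an argument of largest number satisfies the formula. Indeed, each non-preferred step towards a mark lowers the number. Conversely, if the formula holds, then $X$ has Strahler number at most $N+2$, by induction on $N$ along the preferred path. So the formula is bounded exactly when $\mathrm{str}$ is. Both problems are therefore decidable. ■

**Proof of Theorem 3** By Section 3 and Corollary 10, $a_Q=\Theta(M)$. Theorem 14 gives case 5 if $\alpha=1$, and case 4 if $0<\alpha<1$.

Let $\alpha=0$. If $M$ is bounded, we are in case 1. If $M$ is unbounded and $\mathrm{str}$ is bounded, Theorem 18 gives case 2. If $\mathrm{str}$ is unbounded, Theorems 18 and 14 give the two bounds of case 3. Constant factors are absorbed by decreasing $\varepsilon$.

The five cases exclude each other. Theorems 14, 17 and 18 decide the conditions that distinguish them, and Theorem 14 computes $\alpha$. ■

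## 8. Queries with Prescribed Growth

In this section, we prove Theorem 4. We generalize the archives of the introduction, so that it is enough to design recurrences with sums and minima.

### 8.1 Register Systems

A *register system* has finitely many sorts, each with finitely many registers. All leaves belong to a special sort, whose only register has value 1. Every other symbol has a sort and prescribes the sorts of its children. It defines each of its registers by an expression with $+$ and $\min$ over the registers of its children. A register of a child may occur at most once in these expressions altogether.

The *growth* $g(n)$ of the system is the largest value of any register at the root of a well-sorted tree of size at most $n$, of any sort.

**Lemma 19** *For every register system, there is a regular query $Q$ with a one-state schema such that $a_Q(n)=\Theta(g(n))$.*

**Proof** Let leaves carry bits, and compute a bit for each register. Interpret $+$ as addition modulo 2. Interpret $\min$ as a test that returns the common bit of its operands, and raises an error if they differ. A child of the wrong sort raises an error as well. The query selects the root if there is an error anywhere, or if all bits at the root are 0. This query is regular.

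For the upper bound, consider a register of value $v$ in an error-free subtree. Follow both operands of each sum and a cheapest operand of each minimum. Mark the $v$ leaves that are reached. In every error-free variant of the subtree, the register keeps its bit.

If the whole tree is error-free, do this for all registers of the root. Otherwise, take a lowest node that raises an error. Mark this node and its children, and apply the procedure to all registers of the children. Every variant then has an error at or below this node. In both cases we use $O(g(n))$ marks.

For the lower bound, take a tree in which a root register has value $g(n)$, and set all leaves to 0. Since registers are used at most once, this register unfolds into a formula over distinct leaves, and these leaves affect no test outside the formula.

We claim that if a formula of value $v$ has fewer than $v$ marked leaves, then its unmarked leaves can be set so that it returns 1 without error. This is clear for a leaf. In a sum, some operand has fewer marked leaves than its value. Apply induction to it, and keep the other operand at 0. In a minimum, apply induction to both operands.

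A leaf lies in a region only if it is marked. So fewer than $g(n)$ marks always admit a variant whose root is rejected. ■

Below, "a leaf" in a sort with one register means a unary symbol that copies the value of a leaf.

**Example 1** *(Powers of $n$.)* Let $\alpha=p/q$ with $1\le p\le q$. A tree is a leaf, or has $2^q$ subtrees of the same sort and value

$$v=\sum_{i=1}^{2^p}\ \min_{1\le j\le2^{q-p}}v_{ij}.$$

Suppose that the tree has $n$ leaves, of which $n_i$ are in group $i$. Induction and concavity give $v\le\sum_i(n_i/2^{q-p})^\alpha\le n^\alpha$. Complete trees attain this bound, so the growth is $\Theta(n^\alpha)$.

**Example 2** *(Powers of $\log n$.)* Let $T_0$ be the sort of leaves. For $1\le i\le k$, a tree of sort $T_i$ is a leaf or has value $\min(v_1,v_2)+w$. Here $v_1,v_2$ come from children of sort $T_i$, and $w$ from a child of sort $T_{i-1}$.

Following the smaller of the first two children halves the size, so values of sort $T_i$ are $O((\log n)^i)$. Using complete binary trees of depth $d$ in every sort gives value at least $d^k$ and size $2^{O(kd)}$. The growth is $\Theta((\log n)^k)$.

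### 8.2 Guards

Lemma 19 counts all registers. Hence an auxiliary register that grows quickly would spoil a slow example. We prevent this by capping such registers with the values of additional subtrees.

Let $T$ be a sort with one register. To *guard* a set of other non-leaf sorts by $T$, we make three changes.

- Each symbol of these sorts receives, for each register, a new child of sort $T$. The register becomes the minimum of its old expression and the value of this child.
- Each such symbol receives one further child of sort $T$, its *witness*. A new register $y$ holds the minimum of the witness and of the registers $y$ of all children of guarded sort.
- We add a unary *closing* symbol of a new sort. Its value is $\min(x,y)$, where $x$ is a designated old register of its child.

A *block* is the connected set of guarded nodes directly below a closing symbol. Suppose that a block has $m$ nodes, and let $v$ be the value that $x$ would have without the guards of this block. Induction over the block gives three facts.

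(G1) The closed value is at most $v$, and at most the value of each of the $m$ witnesses.

(G2) If $v$ and all new children of the block have value at least $F$, then so does the closed value.

(G3) The closed value, and every register in the block, is at most the value of some subtree of sort $T$.

In the following systems, (G3) allows us to compute the growth from sort $T$ alone.

**Lemma 20** *For every $k\ge2$, there are systems of growth $\Theta((\log n)^{1/k})$ and $2^{\Theta((\log n)^{1/k})}$.*

**Proof** Take a system $B$ with a designated register. Let $N_B(F)$ be the least size of a tree in which this register is at least $F$ at the root. Guard all non-leaf sorts of $B$ by a new sort $T$. Let $N(F)$ be the least size of a $T$-tree of value at least $F$.

By (G1), a closed block of value at least $F$ has $\Omega(N_B(F))$ witnesses, each of size at least $N(F)$. By (G2), size $O(N_B(F)N(F))$ suffices.

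In a first version, a $T$-tree is a leaf, or the sum of a closed block and a leaf. Then

$$N(F+1)=\Theta(N_B(F)\,N(F)).$$

So $\log N_B(F)=\Theta(F^i)$ implies $\log N(F)=\Theta(F^{i+1})$. Start with the system of growth $\Theta(\log n)$ from Example 2, and iterate.

In a second version, a $T$-tree is a leaf, or the sum of two closed blocks. If such a sum is at least $2F$, then one summand is at least $F$. Hence

$$N(2F)=\Theta(N_B(F)\,N(F)).$$

So $\log N_B(2^s)=\Theta(s^i)$ implies $\log N(2^s)=\Theta(s^{i+1})$. Start with the linear system from Example 1, and iterate. ■

**Lemma 21** *For every $k\ge1$, there is a system of growth $2^{\Theta((\log n)^{k/(k+1)})}$.*

**Proof** Let $E_0$ be the sort of leaves. For $1\le i\le k$, take nonempty lists of trees of sort $E_{i-1}$, with a register for the sum of the entries. Guard the list sort by $T$, and let $E_i$ be the sort of the closed lists. A $T$-tree is a leaf, or the sum of two trees of sort $E_k$.

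For the upper bound, fix $0<\rho\le1$ and put $H=2^{1/\rho^k}$. We show by induction on the size $n$ that values of sort $T$ are at most $Hn^\rho$, and values of sort $E_i$ are at most $H^{1-\rho^i}n^\rho$. This holds for leaves. By (G1) and concavity, a closed list with $m$ entries has a value $v$ with

$$v\le H(n/m)^\rho\qquad\text{and}\qquad v\le H^{1-\rho^{i-1}}m^{1-\rho}n^\rho .$$

Raise these inequalities to the powers $1-\rho$ and $\rho$, and multiply. The factor $m$ cancels, leaving $v\le H^{1-\rho^i}n^\rho$. For sort $T$, note that $2H^{1-\rho^k}=H$. This completes the induction. With $\rho=(\log n)^{-1/(k+1)}$, we obtain the bound $2^{2(\log n)^{k/(k+1)}}$.

For the lower bound, let $N(s)$ and $N_i(s)$ be the least sizes of trees of sorts $T$ and $E_i$ with value at least $2^s$. For $s\le0$, they are bounded by a constant. Fix an integer $j\ge1$ and put $\ell_i=j^{k+1-i}$. Lists of length $2^{\ell_i}$ and (G2) give

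$$N_i(s)=O\bigl(2^{\ell_i}\,(N(s)+N_{i-1}(s-\ell_i))\bigr)\qquad(0\le s\le j^k).$$

For $i=1$, the last term is 1, since $s\le\ell_1$.

Let $\Lambda\ge2^j$, and suppose that $N(s')\le2\Lambda^{s'}$ for $0\le s'\le s$. We have $\Lambda^{\ell_i}\ge2^{\ell_{i-1}}$ for $i\ge2$. So induction on $i$ gives $N_i(s')\le C_i2^{\ell_i}\Lambda^{s'}$ in the same range, with constants $C_i\ge1$ independent of $j$, $s$ and $\Lambda$.

Choose $\Lambda=2C_k2^j$. Then $N(s+1)\le1+2N_k(s)\le2\Lambda^{s+1}$. Since $N(0)=2$, induction on $s$ shows that the value $2^{j^k}$ is reached with size $2^{O(j^{k+1})}$. ■

Theorem 4 follows from Lemma 19, applied to Examples 1 and 2 and to Lemmas 20 and 21.

## 9. Unranked Trees

XML documents are unranked. Following Niehren et al. (2013), we encode $f(t_1,\ldots,t_l)$ as the binary tree $(\cdots(f@t_1)\cdots)@t_l$, and let automata run on the encoding. This encoding is a bijection and at most doubles the size.

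An unranked node corresponds to a maximal chain of left edges in the encoding. Unranked regions therefore correspond to sets of nodes that are closed under both parents and left children. We redefine the region of $X$ as the least such set containing $X$. Sections 4 to 7 use only three properties of regions:

- Property (1) holds.
- The language $L^\bullet$ is regular.
- Suppose that the root of an object and the parent of its hole, if any, are kept. Then the region inside the object depends only on the marks inside, and the region outside only on the marks outside.

The first and third remain true by the definition of the closure. For the second, the automaton additionally records the states of the variants under the assumption that the current root is kept. Hence Theorem 3 holds for unranked trees. Theorem 4 holds too, if a wrong number of children counts as an error in Lemma 19.

**Corollary 22** *If the schema bounds the depth of unranked documents, as a nonrecursive DTD does, then every regular query has constant or linear annotation complexity.*

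**Proof** A sensitive loop gives linear growth. If there is none, apply (4) to the leftmost path of the encoding. Its side trees encode the subtrees at the children of the root, which have smaller depth. By induction, $d(t)$ is bounded by a function of the depth. ■

## 10. Conclusion and Future Work

We classified how far the examples of a regular query can be pruned, or equivalently how many relevant nodes a user must point out. There are five growth classes, the class is decidable, and the gaps are optimal. In three of the classes, an optimal strategy keeps only $o(n)$ paths, while every regular strategy for which the query is stable keeps $\Omega(n)$ paths on some documents.

The classification does not determine the exact rate within the middle classes. We do not know which real numbers occur as exponents, or whether $\alpha$ can be compared exactly with a given rational strictly between 0 and 1. We have not tried to make the decision procedures efficient. Finally, it would be useful to have induction algorithms that accept optimally pruned examples, although the strategies that produce them need not be regular.

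## Appendix A. Remaining Proofs

**Proof of Proposition 5** The trees annotated with a selected node and with its region form a regular language. Let a deterministic automaton for it have $z$ states. Suppose that some region has width greater than $r^z$. Then it has a path with more than $z$ nodes at which the region branches, and two of these nodes receive the same state. The context between them has a side tree that meets the region. Each repetition of this context adds at least one to the width and a constant to the size. So the width is linear.

If $Q$ is stable for a strategy of bounded width, then $a_Q$ is bounded by definition. Conversely, let $a_Q\le b$. Since $L^\bullet$ is regular, MSO can express that a $b$-tuple of marks defines a critical region for $\nu$. For selected nodes, choose the lexicographically first such tuple in document order. For rejected nodes, keep only the path to $\nu$. This strategy is MSO-definable, hence regular, and $Q$ is stable for it. ■

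The last proof adapts the argument of Nisan (1991) that bounds certificates by sensitive blocks. We need two published facts.

- If a Boolean function has at most $d$ sensitive variables at every input, then it depends on at most $d4^d$ variables (H.-U. Simon, 1983).
- If a finite family of nonempty unions of at most $d$ intervals has at most $p$ pairwise disjoint members, then some $2d^2p$ points meet all its members (Alon, 1998).

**Proof of Proposition 6** Pass to the languages $L$ and $\mathcal L(D)\setminus L$ of flagged trees, with the extended schema of Section 3. By Theorem 17, neither has a sensitive loop. So Lemma 16 holds for both, with a common constant $J$.

Call a node of a valid tree *sensitive* if replacing its subtree by one with the same schema state can change membership in $L$. By Lemma 16, at most $J$ nodes on any path have a side tree containing a sensitive node. Hence every antichain of sensitive nodes has at most $d=r^J$ members.

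Fix $t\in L$. A *change* is an antichain of nodes with a replacement tree for each. The replacement must have the same schema state as the original subtree, but must differ in its root label or in the schema state of a child of its root. A change is *minimal* if it takes $t$ out of $L$ while no proper part of it does. Undoing any one replacement of a minimal change returns to $L$. So a minimal change has at most $d$ nodes.

Every $X$-variant of $t$ arises from a change outside the region of $X$. To find the change, descend through both trees as long as the labels and the children's schema states agree. Therefore $X$ is a certificate as soon as its region meets every minimal change.

Represent each minimal change by the set of leaves of $t$ at or below its nodes. In document order, this set is a union of at most $d$ intervals. Consider minimal changes whose sets are pairwise disjoint. Their nodes form an antichain, so their replacements can be applied independently. Membership in $L$ is then a Boolean function of the set of replacements applied. It has at most $d$ sensitive variables at every input, and by minimality it depends on all its variables. Hence there are at most $d4^d$ such changes.

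It follows that some $2d^34^d$ leaves meet all the sets. Marking them gives a certificate of $t$. The same argument applies to $\mathcal L(D)\setminus L$. ■
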